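# Faster Approximation Schemes for Single Item Lot-Sizing with Minimum Order Quantity and Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lot-sizing over $T$ periods with time-dependent capacities and minimum order quantities, fixed-plus-linear procurement costs, and linear backlogging costs. The approximation scheme known for this model has a running time with leading term $T^5/\epsilon^2$. We give a randomized scheme that runs in time $\tilde O(T+1/\epsilon^4)$ and a deterministic one that runs in time $\tilde O(\min\{T+1/\epsilon^5,\ T^{3/2}/\epsilon\})$. Here $\tilde O$ hides factors polylogarithmic in $T$, $1/\epsilon$ and the input numbers. When linear holding costs are counted in the objective, no approximation ratio is attainable in general unless P = NP. For this objective we give a separate, slower fully polynomial scheme, provided that every capacity exceeds the minimum order quantity by a fixed factor.

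## 1 Introduction

In economic lot-sizing, a planner facing known demands decides when to order and how much. Wagner and Whitin (1958) solved the uncapacitated problem by dynamic programming, and Florian et al. (1980) showed that time-dependent capacities make it NP-hard.

Suppliers often also impose a minimum order quantity (MOQ), so that an order is either zero or lies between two positive bounds. If the bounds are constant over time, the problem is polynomially solvable even with concave costs; see Koca et al. (2014) and Papadopoulos (2026). Time-dependent bounds are treated in the paper *Single Item Lot-Sizing Problem with Minimum Order Quantity*, cited below as [LS]. Its main result is a fully polynomial time approximation scheme (FPTAS) for fixed-plus-linear procurement costs and linear backlogging costs. The running time is $O(T^5/\epsilon^2+T\log UB)$, where $UB$ bounds the cost of one period.

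We improve this result in two ways. First, for the same model, we separate the horizon from the accuracy. A plan within a factor $1+\epsilon$ of optimal is found in randomized time $\tilde O(T+1/\epsilon^4)$, or in deterministic time $\tilde O(\min\{T+1/\epsilon^5,\ T^{3/2}/\epsilon\})$. The randomized time is thus nearly linear in $T$ for every $\epsilon\ge T^{-1/4}$. Unlike in [LS], logarithms of the input numbers multiply every term. Bounds of the form $\tilde O(T+\mathrm{poly}(1/\epsilon))$ are classical for knapsack, but we know of none for capacitated lot-sizing.

Second, we treat holding costs. In [LS] they are absorbed into the prices and a constant is dropped, which preserves optimal plans but not approximation ratios. We show that the actual total cost cannot be approximated in general unless P = NP. It does admit an FPTAS if every capacity is at least $1+\delta$ times the MOQ, for a fixed $\delta>0$. This includes the uncapacitated problem with arbitrary MOQs.

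Section 2 states the model and the hardness result. Section 3 reviews earlier schemes and develops the new ones. Section 4 concludes.

## 2 Problem Description and Complexity

Period $t$ has demand $d_t$, order bounds $1\le l_t\le u_t$, fixed cost $S_t$, unit price $p_t$ and unit backlogging cost $b_t$. All data are nonnegative integers. Let $c_t(0)=0$ and $c_t(x)=S_t+p_tx$ for $x>0$. With $D_t=\sum_{s\le t}d_s$ and $X_t=\sum_{s\le t}x_s$, the model of [LS] is

$$z^*=\min\Big\{\sum_{t=1}^T c_t(x_t)+\sum_{t=1}^T b_t(D_t-X_t)^+\ \Big|\ x_t\in\{0\}\cup[l_t,u_t]\Big\}.\tag{1}$$

It contains the minimum knapsack problem and is therefore NP-hard.

Given integer holding costs $h_t\ge0$, let $z_h^*$ be the optimum after $\sum_t h_t(X_t-D_t)^+$ is added to the objective. Both problems have integer optimal plans, since fixing the ordering periods leaves a minimum cost flow problem.

Replacing $p_t$ by $p_t+\sum_{s\ge t}h_s$ and $b_t$ by $b_t+h_t$ turns the problem with holding costs into (1). However, it raises the cost of every plan by $\sum_t h_tD_t$. The next result shows that this shift matters.

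**Proposition 1.** *It is NP-hard to decide whether $z_h^*=0$, even if $u_t=(1+\delta)l_t$ for all $t$, where $\delta>0$ is part of the input.*

*Proof.* Take a subset sum instance with positive integers $a_1,\dots,a_T$ and target $g$, and let $m=1+\sum_t a_t$. Set $l_t=ma_t$, $u_t=(m+1)a_t$, $d_T=mg$ and $h_T=b_T=1$. All other data are zero. A plan of cost zero exists exactly when some subset has a sum $a$ with $ma\le mg\le ma+a$, that is, with $a=g$. □

Throughout, $0<\epsilon\le1$, and $\tilde O$ hides factors polynomial in the logarithms of $T$, $1/\epsilon$ and the largest input number.

## 3 Fully Polynomial Approximation Scheme

Van Hoesel and Wagelmans (2001) gave an FPTAS for capacitated lot-sizing based on a recursion indexed by budget, and [LS] adapts it to MOQs. Chubanov et al. (2006) and Ng et al. (2010) allow general monotone costs. Gao et al. (2021) study related multiperiod knapsack problems, with bounds that are at least quadratic in the number of periods. For ordinary knapsack with $T$ items, Ibarra and Kim (1975) and Lawler (1979) obtained $\tilde O(T+1/\epsilon^4)$. Chen et al. (2024) and Mao (2024) lowered the exponent to 2, and Chen et al. (2026) to that of min-plus convolution. Those algorithms reorder items freely, whereas in (1) the timing of an order affects the backlog.

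We borrow three ideas. The split into large and small items is due to Ibarra and Kim (1975). The random partition in Claim 3 is the two-level color coding of Bringmann (2017). The square-root count in Claim 2 is the one that arises when a concave function is approximated by tangents, as in Magnanti and Stratila (2004).

Our algorithm advances in rounds, and the number of rounds is polynomial in $1/\epsilon$ and the logarithms of the data. Each round raises a lower bound on the cost of all stored states and may cross many periods. Backlog in these periods is charged according to one of a few simple base plans, so the timing of any further orders can be ignored. The resulting error is either small relative to what an optimal plan spends there, or is offset by surplus production. We account for the surplus with a logarithmic potential.

### 3.1 Preliminaries

Let $U$ be the least power of two above $\sum_t u_t$, and let $\Lambda=2\log_2U+4$. Let $n$ be the least power of two with $n\ge10\Lambda/\epsilon$, and put

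$$\sigma=\frac1{8n\Lambda^2},\qquad N=\frac{3n}{\sigma}=24n^2\Lambda^2 .$$

We divide all costs by a power of two, chosen in Section 3.4. The cost guarantees below assume that $z^*\le n$ in the new unit. The running times do not use this assumption. All numbers computed are rationals with $\tilde O(1)$ bits.

**Claim 1.** *Suppose that each period in some set has an integer size $1\le v_t\le u_t$, a price $\pi_t\ge0$ with $\pi_tv_t\le1$, and an order $x_t\in[0,v_t]$. In $O(T)$ steps these orders can be changed to values in $\{0,v_t\}$ so that no prefix sum decreases and $\sum\pi_tx_t$ grows by at most $1+\ln U$.*

*Proof.* Call a period partial if $0<x_t<v_t$. Scan the partial periods in time order with a stack. While $x_t>0$ and the top period has price at most $\pi_t$, move production from $t$ to the top period, and pop that period if it becomes full. Then push $t$ if it is still partial. This raises no cost and lowers no prefix sum. Renumber the remaining partial periods as $1,\dots,k$. Their prices satisfy $1\ge\pi_1>\dots>\pi_k$.

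Let $s_0=0$, and let $s_i$ be the net production added in the first $i$ of these periods. Round $x_i$ down to $0$ if $s_{i-1}\ge x_i$, and up to $v_i$ otherwise. Then $0\le s_i\le\max_{j\le i}v_j$, so $s_i\le U$ and $\pi_is_i\le1$. With $\pi_{k+1}=0$, the cost grows by

$$\sum_i\pi_i(s_i-s_{i-1})=\sum_i(\pi_i-\pi_{i+1})s_i\le\int_0^1\min\{U,1/\pi\}\,d\pi=1+\ln U.\qquad\square$$

Call period $t$ *light* if $c_t(u_t)\le1$, and *heavy* otherwise. A *relaxed plan* pays backlog as in (1) and orders as follows.

- In a light period it buys any integer amount in $[0,u_t]$, at unit price $\pi_t=\lfloor Uc_t(u_t)/u_t\rfloor/U$ and with no fixed cost.
- In a heavy period it buys nothing, or an integer $x\in[l_t,u_t]$ with $c_t(x)>1/2$, at cost $c_t(x)$.

Let $z^\circ$ be the least cost of a relaxed plan.

**Proposition 2.** *We have $z^\circ\le z^*+1+\ln U$. Any relaxed plan can be turned in $O(T)$ steps into an integer plan for (1) that costs at most $2+\ln U$ more.*

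*Proof.* In an integer optimal plan, consider the positive orders of cost at most 1. For each, let $v_t$ be the largest integer in $[l_t,u_t]$ with $c_t(v_t)\le1$. Since $x_tc_t(v_t)/v_t\le c_t(x_t)$, Claim 1 with prices $c_t(v_t)/v_t$ moves these orders to $\{0,v_t\}$ at an extra cost of at most $1+\ln U$. In a light period, $v_t=u_t$. In a heavy period, $c_t(v_t)\ge c_t(v_t+1)/2>1/2$. The result is therefore a relaxed plan, and its relaxed cost is at most its true cost.

For the second statement, apply Claim 1 to the light periods with $v_t=u_t$. Restoring their true costs adds at most $\sum_tu_t/U<1$. □

### 3.2 Operations on States

A *state* is a pair $(X,c)$ consisting of an integer quantity $0\le X<U$ and a cost $c\ge0$. For a set $R$ of states and a convex function $f\ge0$ on an integer interval, let

$$R\oplus f=\{(X+q,\ c+f(q)) : (X,c)\in R,\ q\in\operatorname{dom}f\}.$$

When no function is specified, $f$ has domain $\{0\}$ and value $0$. We call the operation in the next claim *trimming with tolerance $\eta$*.

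**Claim 2.** *Let $R\oplus f$ consist of states of cost at most $C$, let $f$ have $k$ linear pieces, and let $0<\eta\le1$ with $\log(1/\eta)=\tilde O(1)$. We can find $R'\subseteq R\oplus f$ of size $O((C+\ln U)/\sqrt\eta)$, in time $\tilde O(|R|+k+|R'|)$, with the following property. For every $(X,c)\in R\oplus f$ and every integer $w\in[1,U]$, some $(X',c')\in R'$ satisfies*

$$w':=w+X'-X\ge1,\qquad c'-\ln w'\le c-\ln w+\eta.\tag{2}$$

*Proof.* For integers $w\in[1,2U]$, let $\Phi(w)$ be a fixed rational approximation of $\ln w$ with error at most $\xi=\eta/(64U^2)$. Put $\Phi=-\infty$ elsewhere. The second differences of $\ln$ on this range are at most $-1/(4U^2)$, so $\Phi$ is concave. For integers $y\ge-U$ below the largest quantity in $R\oplus f$, define

$$H(y)=\min_{(X,c)\in R\oplus f}\{c-\Phi(X-y)\}=\min_{(X,c)\in R}\{c+\psi(X-y)\},$$

where $\psi(s)=\min_q\{f(q)-\Phi(s+q)\}$.

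The function $\psi$ is convex and can be evaluated by bisection. By convexity, once a state of $R$ is at least as good as a state of smaller quantity, it remains so as $y$ grows. We can therefore compute the lower envelope by the usual stack scan in order of quantity, locating crossings by bisection. After this, $H(y)$ and a minimizer are available in time $\tilde O(1)$.

Start at $y_0=-U$ and keep a minimizer $(X,c)\in R\oplus f$. Its excess $c-\Phi(X-y)-H(y)$ is nondecreasing for $y\ge y_0$. Indeed, by concavity, states of larger quantity gain on it as $y$ grows, and states of smaller quantity never overtake it. Find by bisection the first $y_1$ at which the excess is above $\eta/2$. Keep a minimizer $(X',c')$ there, and repeat until the range is exhausted. Taking $y=X-w$ gives (2), because $\eta/2+2\xi\le\eta$.

It remains to count the kept states. For two consecutive ones as above, $X'>X$. Put $v=X-y_0$, $v'=X'-y_0$, $d=y_1-y_0$, and

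$$\alpha=\ln\frac{v'}{v'-d},\qquad\beta=\ln\frac{v'}{v}.$$

A direct calculation gives

$$\frac{(v-d)v'}{v(v'-d)}=1-(e^\alpha-1)(e^\beta-1).$$

Suppose that $\alpha,\beta\le\sqrt\eta/8$. Then the right side is at least $1-\eta/16$, and in particular $v>d$. Since $c-c'\le\Phi(v)-\Phi(v')$, the excess at $y_1$ is at most $-\ln(1-\eta/16)+4\xi\le\eta/2$, a contradiction. Hence $\alpha+\beta>\sqrt\eta/8$ for every consecutive pair.

Since $\alpha\ge1/(2U)$, we have $H(y_1)-H(y_0)\ge\alpha-2\xi\ge\alpha/2$. Thus $\sum\alpha=O(C+\ln U)$. The differences $\beta-\alpha=\ln(X'-y_1)-\ln(X-y_0)$ telescope, so $\sum\beta\le\sum\alpha+\ln2U$. The size bound follows. □

Next we summarize the heavy periods of an interval $J$. A *bundle* is a choice of relaxed orders in these periods, recorded by its total quantity and purchase cost $(q,c)$.

**Claim 3.** *Let $r\le4n$ be a power of two, $r\ge4$. We can compute a set $K$ of bundles of cost at most $r$ such that, for any fixed bundle $(q^*,c^*)$ with $c^*\le r/2$, some $(q,c)\in K$ has $q\ge q^*$ and $c\le(1+1/n)c^*$. This can be done*

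*(a) in time $\tilde O(|J|+rn^2)$, with failure probability at most $1/(4N)$, or*

*(b) deterministically in time $\tilde O(|J|+r^2n^2)$.*

*Proof.* The fixed bundle has fewer than $r$ orders. Take as *budgets* the number $0$ and $\tilde O(1/\theta)$ values from $1/2$ to $r$ with consecutive ratios at most $1+\theta$, where $\theta$ is set below.

The *offer* of a period at a budget is its largest relaxed order within that budget. Before rounding down to an integer, a positive offer depends on the budget through at most two line segments. The upper envelope of $m$ segments can be computed in time $O(m\log m)$ (Hershberger, 1989). Hence, after $\tilde O(m)$ preprocessing, the best offer among $m$ periods at any budget is found in time $\tilde O(1)$.

(a) Let $\ell=\lceil\log_2(8rN)\rceil$. Assign the heavy periods independently and uniformly to $r$ groups. A group receives more than $\ell$ of the fixed orders with probability at most $1/\ell!\le2^{-\ell}$. Split each group at random into $\ell^2$ cells, in $\ell$ independent trials. If the group has at most $\ell$ fixed orders, a trial puts them in distinct cells with probability at least $1/2$. So, except with probability $2r2^{-\ell}\le1/(4N)$, every group has a successful trial.

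For each cell, list its best offer at each budget. Add the lists of a trial along a balanced binary tree, forming all pairwise sums at each node. Take the union over the trials of a group. Then add the lists of the groups along another balanced tree. After each sum or union, keep for each budget only a bundle of largest quantity within that budget.

Each such pruning, including the initial listing, preserves quantity and multiplies cost by at most $1+\theta$. There are at most $\Delta=2+\lceil\log_2\ell^2\rceil+\log_2r$ prunings from a cell to the root. Setting $\theta=1/(2n\Delta)$ gives the factor $1+1/n$. There are at most $r\ell^3$ sums, each taking time $\tilde O(n^2)$.

(b) Set $\theta=1/(4n)$ and build the envelope at every node of a balanced binary tree on $J$. Best-first search in this tree gives the $r$ best offers at a budget in time $\tilde O(r)$. Raise the cost of each fixed order to the next budget, and treat the orders one at a time. Among the $r$ best offers at its budget, each order finds either its own period or a period used by no other order, with at least the same quantity.

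These $\tilde O(rn)$ offers therefore suffice. Round their budgets up to multiples of $1/(8n)$. Run the standard knapsack recursion over the $O(rn)$ multiples up to $r$, allowing one offer per period. The cost grows by a factor of at most $(1+1/(4n))^2\le1+1/n$. □

We use two kinds of *base plans* on an interval. Both order only in light periods.

- **Threshold plan $\Theta(\lambda)$.** Buy all capacity of price at most $\lambda$.
- **Budget plan $\Pi(\tau)$.** Buy all capacity of price zero. For each $k=0,\dots,\log_2U$, also buy the earliest $\lfloor\tau U/2^k\rfloor$ units with price in $[2^k/U,2^{k+1}/U)$, or all such units if there are fewer.

The purchases of $\Pi(\tau)$ cost at most $(\Lambda-2)\tau$. For $\tau\le1/2$, the plan $\Pi(\tau)$ *dominates* every relaxed plan whose purchases on the interval cost at most $\tau$, meaning that its cumulative production is at least as large at all times. Indeed, such a plan has no heavy order and buys at most $\lfloor\tau U/2^k\rfloor$ units of class $k$.

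Two operations carry states from period $a$ to period $e>a$. Let $J=\{a+1,\dots,e-1\}$, which may be empty.

**Cross, with base plan $P$.** Extend every state through $J$ by $P$, adding the purchase and backlog costs. Call the resulting set $R_P$. Let $f_P(q)$ be the least cost of $q$ units of the light capacity in $J$ that $P$ leaves unused. This function is convex. Trim $R_P\oplus f_P$.

If $P_t$ is the cumulative production of $P$, the backlog cost from quantity $X$ is $\sum_{t\in J}b_t(D_t-P_t-X)^+$. After sorting the numbers $D_t-P_t$ and forming prefix sums, we can evaluate it in time $\tilde O(1)$ per state. Thus Cross takes time nearly linear in $|J|$ plus the sizes of its input and output.

**Close.** If $e$ is light, trim $R\oplus f$ with $f(q)=\pi_eq$ on $[0,u_e]$. If $e$ is heavy, trim $R\oplus f$ with $f=c_e$ on the positive relaxed orders, and take the union with $R$. Then add $b_e(D_e-X)^+$ to the cost of every state $(X,c)$.

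Before every trimming, we delete the states of cost above $2n$ and restrict $f$ to its values at most $2n$. Claim 2 then applies with $C\le4n$.

### 3.3 Dynamic Programming Algorithm

Round $i$ produces a period $t_i$ and a set $R_i$ of states at the end of that period. A *block of level $j$*, where $1\le2^j\le n$, consists of the rounds $i-2^j+1,\dots,i$ for a multiple $i$ of $2^j$. It covers the periods $t_{i-2^j}+1,\dots,t_i$.

Start with $t_0=0$ and $R_0=\{(0,0)\}$, and perform the following steps for $i=1,\dots,N$. The tolerance is $1/N$ unless stated otherwise.

**Step 1.** If $t_{i-1}=T$, or if no state of $R_{i-1}$ costs less than $i\sigma$, the round is *idle*. In that case set $t_i=t_{i-1}$, take the states of $R_{i-1}$ as candidates, and go to Step 3. Otherwise, among the states costing less than $i\sigma$, call one of largest quantity the *leader*. Follow $\Pi(\sigma)$ from the leader. Let $t_i$ be the first period in which the backlog cost accumulated since $t_{i-1}$ exceeds $\sigma$, or $T$ if there is no such period.

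**Step 2.** Apply Cross and Close to $R_{i-1}$, with $a=t_{i-1}$ and $e=t_i$. Do this for each of the base plans $\Pi(\Lambda\sigma)$ and $\Theta(\lambda)$, $\lambda=1/2,1/4,\dots,1/(2U)$. The results are candidates.

**Step 3.** For each block that ends in round $i$ and covers at least one period, let $j$ be its level, $a=t_{i-2^j}$ and $e=t_i$.

- Apply Cross to $R_{i-2^j}$ with base plan $\Pi(2^j\Lambda\sigma)$ and tolerance $1/n$.
- Compute $K$ for $J$ by Claim 3 with $r=2^{j+2}$, and trim it with tolerance $1/n$.
- Form all pairwise sums of these two sets, apply Close, and raise every cost below $i\sigma$ to $i\sigma$. The results are candidates.

**Step 4.** Trim the set of candidates to obtain $R_i$.

Each new state extends its parent by relaxed orders, which we record with pointers. The actual cost of this extension is at most the increase in the recorded cost, because orders added to a base plan can only reduce backlog.

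**Claim 4.** *If $t_i<T$, every state of $R_i$ costs at least $i\sigma$.*

*Proof.* We use induction on $i$. The statement is immediate for states carried through an idle round, for states from Step 3, and for states whose parent costs at least $i\sigma$.

Any other candidate has a parent of cost at least $(i-1)\sigma$ whose quantity is at most that of the leader. If the extension spends more than $\sigma$ on purchases, we are done. Otherwise $\Pi(\sigma)$ dominates it, and its backlog cost exceeds $\sigma$ by the choice of $t_i$. □

The next claim bounds the price of ignoring the timing of orders within a block.

**Claim 5.** *Consider a block of level $j$ that ends in round $i$ and covers periods $a+1,\dots,e$, where $a<e$. Let $R=R_{i-2^j}$ and $P=\Pi(2^j\Lambda\sigma)$. Take any $(X,c)\in R$ and any light orders in $J$, with total quantity $q$ and purchase cost $p$. Then $R_P\oplus f_P$, before deletions, contains a state of quantity at least $X+q$ and cost at most*

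$$c+p+\frac{2^j}{8n}-2^j\sigma .$$

*Proof.* Put $\tau=2^j\Lambda\sigma\le1/2$. The leader of the last non-idle round of the block costs less than $i\sigma$. Since blocks are nested, it descends from some $(\hat X,\hat c)\in R$. By Claim 4, both $\hat c$ and $c$ are at least $(i-2^j)\sigma$. Hence $\hat c\le c+2^j\sigma$, and the extension from $(\hat X,\hat c)$ to the leader costs at most $2^j\sigma$.

Continuing from the leader with $\Pi(\sigma)$ up to period $e-1$ adds at most $(\Lambda-1)\sigma$. So some relaxed plan crosses $J$ from $\hat X$ at total cost at most $(2^j+\Lambda-1)\sigma\le\tau$. The plan $P$ dominates it. Therefore $P$ has backlog cost at most $\tau$ from any quantity at least $\hat X$.

Start from whichever of $(X,c)$ and $(\hat X,\hat c)$ has the larger quantity. In each period, buy the larger of the given order and the order of $P$. The recorded cost is at most $c+2^j\sigma+p+(\Lambda-2)\tau+\tau$. The claim follows from $\Lambda\tau=2^j/(8n)$ and $\tau\ge2^{j+1}\sigma$. □

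**Proposition 3.** *Suppose that $z^*\le n$. With probability at least $1/2$ under Claim 3(a), and always under Claim 3(b), we have $t_N=T$ and $R_N$ contains a state of cost at most $z^\circ+22+\ln U$.*

*Proof.* Fix an optimal relaxed plan $x^*$, with cumulative production $X_t^*$ and cumulative cost $C_t^*$. A state $(X,c)$ at period $t$ with $X\ge X_t^*$ has *surplus* $w=X-X_t^*+1\in[1,U]$ and *gap*

$$c-\ln w-C_t^*.$$

Let $\gamma_i$ be the least gap in $R_i$, so that $\gamma_0=0$. We show that $\gamma_N\le22$.

Every state followed below has gap at most 22, possibly after a bundle is added to it. Its cost is therefore at most

$$z^\circ+22+\ln U\le n+23+2\ln U\le2n,$$

so deletions affect neither the state nor its summands. By (2), trimming raises the least gap by at most the tolerance. The same holds for Close: add $x_e^*$, apply (2), and note that a state with $X\ge X_e^*$ pays no more backlog than $x^*$.

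The *spend* of a block is the purchase cost of $x^*$ in the periods that the block covers. A block of level $j$ is *rich* if its spend exceeds $2^j/4$. Partition the rounds into the maximal rich blocks and the remaining single rounds.

Each call of Claim 3(a) uses fresh randomness after its interval has been determined, and there are at most $2N$ calls. So, with probability at least $1/2$, every call succeeds for the heavy orders of $x^*$ in its interval whenever these cost at most $r/2$. Assume that this happens.

*Case 1. A single round $i$ outside all rich blocks.* If the round is idle, then $\gamma_i\le\gamma_{i-1}+1/N$. Otherwise, take a state of least gap in $R_{i-1}$, and let $w$ be its surplus. Let $\lambda$ be the power of two with $1/(4w)<\lambda\le1/(2w)$.

The spend is at most $1/4$. Hence $x^*$ has no heavy order in $J$, and it buys at most $w-1$ units there at prices above $\lambda$. Let $g$ be the capacity in $J$ of price at most $\lambda$ that $x^*$ leaves unused.

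Suppose that $g\le w$. Following $\Theta(\lambda)$ keeps cumulative production at least $X_t^*$ throughout $J$, so the backlog charged is at most that of $x^*$. Add through $f_P$ the units that $x^*$ buys at prices above $\lambda$. The surplus becomes $w+g$. The extra cost is at most $\lambda g\le g/(2w)\le\ln(1+g/w)$, so the gap does not grow.

Suppose that $g>w$. Apply Claim 5 with $j=0$ to the orders of $x^*$ together with $w$ more units of price at most $\lambda$. The surplus at least doubles, and the extra cost is at most $1/2+1/(8n)<\ln2$. Again the gap does not grow.

Three trimmings follow, so $\gamma_i\le\gamma_{i-1}+3/N$.

*Case 2. A maximal rich block of level $j$ that ends in round $i$ and has spend $s$.* We have $s\le2^{j+1}=r/2$. For $2^j<n$ this holds because the parent block is not rich. For $2^j=n$ it holds because $z^\circ\le2n$.

Let $(q^*,c^*)$ be the bundle of heavy orders of $x^*$ in $J$. Apply Claim 5 to a state of least gap in $R_{i-2^j}$ and the light orders of $x^*$ in $J$. The sum of the resulting state and $(q^*,c^*)$ has gap at most $\gamma_{i-2^j}+2^j/(8n)-2^j\sigma$ at period $e-1$.

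We now replace the summands by ones that the algorithm keeps. Each use of (2) takes $w$ to be the surplus of the current sum.

1. Replacing the state by one kept in Cross adds at most $1/n$ to the gap.
2. Replacing $(q^*,c^*)$ by a bundle of $K$ adds at most $s/n$.
3. Replacing that bundle by one kept when $K$ is trimmed adds at most $1/n$.

Close and Step 4 add at most $2/N$. Raising the cost adds at most $2^j\sigma$, by Claim 4. Since $1\le2^j<4s$,

$$\gamma_i-\gamma_{i-2^j}\le\frac{2^j}{8n}+\frac{s+2}{n}+\frac2N\le\frac{19s}{2n}+\frac2N .$$

The maximal rich blocks cover disjoint periods, so their spends total at most $2n$. Summing over the partition gives $\gamma_N\le19+3=22$. Thus $R_N$ contains a state of cost at most $z^\circ+22+\ln U\le2n<N\sigma$, and Claim 4 forces $t_N=T$. □

### 3.4 The Approximation Scheme

**Step 1.** Let $B$ range over $1,2,4,\dots$, up to the first value that is at least $\sum_tb_tD_t$. For each $B$, divide all costs by $B/n$ and run the algorithm of Section 3.3.

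**Step 2.** Whenever $t_N=T$ and $R_N\ne\emptyset$, recover the relaxed plan of a cheapest state and convert it by Proposition 2.

**Step 3.** Return the cheapest among these plans and the plan that orders nothing.

**Proposition 4.** *For problem (1), a plan of cost at most $(1+\epsilon)z^*$ can be found*

*(a) with probability at least $1/2$, in time $\tilde O(T+1/\epsilon^4)$;*

*(b) deterministically, in time $\tilde O(\min\{T+1/\epsilon^5,\ T^{3/2}/\epsilon\})$.*

*Proof.* Consider the least $B$ with $z^*\le B$ in the original unit. By Propositions 2 and 3, the scaled error is at most $25+3\ln U\le5\Lambda\le\epsilon n/2$. In the original unit this is at most $\epsilon B/2$. If $z^*\ge1$, then $B<2z^*$ and the guarantee follows. If $z^*=0$, the returned cost is an integer below 1, and hence zero.

There are $\tilde O(1)$ values of $B$, and $n=\tilde O(1/\epsilon)$. By Claim 2, every $R_i$ has $\tilde O(n\sqrt N)=\tilde O(n^2)$ states. Steps 1 and 2 of round $i$ take time $\tilde O(t_i-t_{i-1}+n^2)$, which sums to $\tilde O(T+n^4)$.

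For a block of level $j$, the two sets added in Step 3 have sizes $\tilde O(n^{3/2})$ and $\tilde O(2^j\sqrt n)$. With Claim 3(a), the block takes time $\tilde O(|J|+2^jn^2)$, including its share of Step 4. There are $N/2^j$ blocks of this level, and they cover disjoint periods. Each of the $1+\log_2n$ levels therefore takes time $\tilde O(T+n^4)$. Recovering a plan fits within the same bound, which proves (a).

With Claim 3(b), level $j$ takes time $\tilde O(T+2^jn^4)$, for a total of $\tilde O(T+n^5)$.

For the last bound, replace the algorithm of Section 3.3 by a simpler one. For $t=1,\dots,T$, apply Close and then trim, both with tolerance $1/T$. As in the proof of Proposition 3, the least gap grows by at most $2/T$ per period, so it ends at most 2. Each set has $\tilde O(n\sqrt T)$ states, and the total time is $\tilde O(nT^{3/2})$. □

The randomized scheme always returns a feasible plan. Taking the best of $k$ runs lowers the failure probability to $2^{-k}$.

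### 3.5 Holding Costs

Surplus is no longer harmless once holding costs are charged. We therefore return to a recursion indexed by budget, as in van Hoesel and Wagelmans (2001). With MOQs, the quantities reachable within a budget need not form an interval, an obstacle noted in [LS]. We show that they form polynomially many intervals when the order ranges are wide. Diao et al. (2017) observed a related effect: interval subset sum is polynomial when every upper bound is at least twice the lower bound.

Fix $\delta>0$, and let $m=\lceil\max\{1/\delta,4/\epsilon\}\rceil$. Costs are again in the original unit. For a guess $B\ge0$, put $\kappa=\epsilon B/(16T)$ and $G=\lceil16T/\epsilon\rceil+2T$. For $j=0,\dots,G$, define two sets of real numbers.

- Let $\bar x$ be the largest integer in $[l_t,u_t]$ with $c_t(\bar x)\le j\kappa$. Put $A_t(j)=\{0\}\cup[l_t,\max\{\bar x,(1+1/m)l_t\}]$, or $A_t(j)=\{0\}$ if there is no such integer. Every order in $A_t(j)$ costs at most $(1+1/m)j\kappa$.
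- Let $V_t(j)$ be the convex hull of the integers $X\in[0,2U]$ with $h_t(X-D_t)^++b_t(D_t-X)^+\le j\kappa$. By convexity, this inequality holds on all of $V_t(j)$.

Starting from $E_0(g)=\{0\}$, compute for $t=1,\dots,T$ and $g=0,\dots,G$

$$F_t(g)=\bigcup_{j\le g}\big(E_{t-1}(g-j)+A_t(j)\big),\qquad E_t(g)=\bigcup_{j\le g}\big(F_t(g-j)\cap V_t(j)\big).\tag{3}$$

**Claim 6.** *Every set in (3) is a union of $O(TGm\log(mU))$ disjoint closed intervals.*

*Proof.* Call $0$ and the endpoints of the sets $V_t(j)$ *anchors*. There are $O(TG)$ anchors. We show by induction that every maximal interval $I$ lies within distance $m|I|$ of some anchor, where $|I|$ is its length.

This holds for $\{0\}$. Adding the order $0$ changes nothing. Adding the positive range of $A_t(j)$ raises the distance by at most $l_t$ and the length by at least $l_t/m$. A nonempty intersection with $V_t(j)$ either equals the original interval or contains an anchor. Finally, merging intervals cannot increase the distance or decrease the length.

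All endpoints are multiples of $1/m$ in $[0,2U]$. Consider the maximal intervals assigned to one anchor that lie strictly on one side of it. They are disjoint, so their successive distances from the anchor grow by factors of at least $1+1/m$. These distances lie between $1/m$ and $2U$, so there are $O(m\log(mU))$ such intervals. At most one further interval contains the anchor. □

**Proposition 5.** *With linear holding costs, a plan with real orders $x_t\in\{0\}\cup[l_t,\max\{u_t,(1+\delta)l_t\}]$ and total cost at most $(1+\epsilon)z_h^*$ can be found deterministically in time $\tilde O(T^5/(\epsilon^3\min\{\epsilon,\delta\}))$, where $\tilde O$ also hides powers of $\log m$. In particular, for fixed $\delta>0$, there is an FPTAS for the instances with $u_t\ge(1+\delta)l_t$ for all $t$.*

*Proof.* Try $B=0$ and the values of $B$ in Section 3.4. For each, take the least $g$ with $E_T(g)\ne\emptyset$, if there is one, and trace a point back through (3). This yields a plan of cost at most $(1+1/m)g\kappa$. Return the cheapest plan found.

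If $z_h^*=0$, the guess $B=0$ yields cost zero. Otherwise consider the guess with $z_h^*\le B<2z_h^*$. Round the $2T$ cost terms of an integer optimal plan up to multiples of $\kappa$. This shows that $E_T(g)\ne\emptyset$ for some $g\le z_h^*/\kappa+2T\le G$. The returned cost is therefore at most

$$(1+\epsilon/4)(z_h^*+\epsilon B/8)\le(1+\epsilon)z_h^*.$$

There are $O(TG)$ sets in (3). By Claim 6, each is obtained by sorting and merging $\tilde O(TG^2m)$ intervals. The total time is $\tilde O(T^2G^3m)$. □

Infinite capacities are covered by taking $u_t=\max\{2l_t,D_T\}$ and $\delta=1$. By Proposition 1, the dependence on $1/\delta$ cannot be made polylogarithmic unless P = NP.

## 4 Conclusion

For lot-sizing with MOQs, capacities, fixed-plus-linear procurement costs and linear backlogging costs, the horizon and the accuracy can enter the running time additively, up to logarithmic factors. With linear holding costs, the actual total cost admits an FPTAS when capacities exceed MOQs by a fixed factor. Without such a condition it admits no approximation unless P = NP. We do not know whether the exponent 4 can be attained deterministically, whether it can be lowered to the exponent for knapsack, or whether the scheme for holding costs can be made nearly linear in $T$.

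## References

[LS] *Single Item Lot-Sizing Problem with Minimum Order Quantity*. Manuscript.

Bringmann, K. (2017). A near-linear pseudopolynomial time algorithm for subset sum. *Proceedings of SODA*, 1073–1084.

Chen, L., Lian, J., Mao, Y., and Zhang, G. (2024). A nearly quadratic-time FPTAS for knapsack. *Proceedings of STOC*. arXiv:2308.07821.

Chen, L., Lian, J., Mao, Y., and Zhang, G. (2026). From convolution to knapsack approximation. arXiv:2611.22809.

Chubanov, S., Kovalyov, M. Y., and Pesch, E. (2006). An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure. *Mathematical Programming*, 106:453–466.

Diao, R., Liu, Y.-F., and Dai, Y.-H. (2017). A new fully polynomial time approximation scheme for the interval subset sum problem. arXiv:1704.06928.

Florian, M., Lenstra, J. K., and Rinnooy Kan, A. H. G. (1980). Deterministic production planning: Algorithms and complexity. *Management Science*, 26:669–679.

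Gao, Z., Birge, J. R., and Gupta, V. (2021). Approximation schemes for multiperiod binary knapsack problems. arXiv:2104.00034.

Hershberger, J. (1989). Finding the upper envelope of $n$ line segments in $O(n\log n)$ time. *Information Processing Letters*, 33:169–174.

Ibarra, O. H. and Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22:463–468.

Koca, E., Yaman, H., and Aktürk, M. S. (2014). Lot sizing with piecewise concave production costs. *INFORMS Journal on Computing*, 26:767–779.

Lawler, E. L. (1979). Fast approximation algorithms for knapsack problems. *Mathematics of Operations Research*, 4:339–356.

Magnanti, T. L. and Stratila, D. (2004). Separable concave optimization approximately equals piecewise linear optimization. *Proceedings of IPCO*, 234–243.

Mao, X. (2024). $(1-\epsilon)$-approximation of knapsack in nearly quadratic time. *Proceedings of STOC*.

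Ng, C. T., Kovalyov, M. Y., and Cheng, T. C. E. (2010). A simple FPTAS for a single-item capacitated economic lot-sizing problem with a monotone cost structure. *European Journal of Operational Research*, 200:621–624.

Papadopoulos, K. (2026). Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

van Hoesel, C. P. M. and Wagelmans, A. P. M. (2001). Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26:339–357.

Wagner, H. M. and Whitin, T. M. (1958). Dynamic version of the economic lot size model. *Management Science*, 5:89–96.
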